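\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\QED}{\hfill $\Box$}
\newcommand{\AtMost}{\textsc{cAutomatonAtMost}}
\newcommand{\AtLeast}{\textsc{cAutomatonAtLeast}}
\newcommand{\Exact}{\textsc{cAutomaton}}
\newcommand{\DFA}{\mathcal{A}}
\newcommand{\Domain}[1]{\mathrm{dom}(#1)}
\newcommand{\Cost}[1]{\mathcal{C}(#1)}
\newcommand{\Int}{\mathbb{Z}}
\newcommand{\Arc}{q \xrightarrow{\ell,\,c} r}

\title{Propagating \emph{Atmost} and \emph{Atleast} Regular Counting
  Constraints by Reachability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
  Many rules in rostering bound how often a pattern may occur in a
  sequence of variables.  Such a rule can be described by a
  counter-DFA: a deterministic automaton, with all states accepting,
  whose transitions add constants to one counter.  Beldiceanu, Flener,
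  Pearson, and Van Hentenryck proved that the resulting \emph{atmost}
  and \emph{atleast} constraints on $n$ distinct variables can be made
  domain consistent in $O(n \cdot |\Sigma| \cdot |Q|)$ time, where
  $\Sigma$ is the alphabet and $Q$ the state set.  We give a short
  proof of their theorem, within their time and space bounds, that has
  no shortest-path or optimality argument.  If the counter is allowed
  to start with some slack, then filtering is plain reachability, and
  every set of counter values that arises is a ray, which can be
  stored as one number.
\end{abstract}

\section{Introduction}

A roster is a sequence of decisions, and many of the rules it must
obey are conveniently written as automata.  For an ordinary
deterministic finite automaton (DFA), domain consistency is a matter
of reachability: a value is supported iff it labels a transition from
a state that the earlier variables can reach to a state from which the
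later variables can reach
acceptance~\cite{Beldiceanu:automata,Pesant:regular}.

Rules that count call for an automaton with a counter (cDFA), as
introduced in~\cite{Beldiceanu:automata}.  Beldiceanu, Flener,
Pearson, and Van Hentenryck~\cite{BFPV} studied cDFAs that have only
accepting states and one counter, to which each transition adds a
constant.  Their main theorem is that domain consistency can be
enforced efficiently when the final counter value is bounded from
above, or from below, by a variable~$N$.  Their proof shows that two
dynamic programs compute optimal prefixes and suffixes, and then that
these optima determine the supports.  The shortest earlier argument we
know takes the same steps in the language of shortest
paths~\cite{SoftRegular,CostRegular}.

Our contribution is a proof in which these steps are not needed.  We
let the counter start at any non-negative value, and apply the
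reachability test for DFAs to pairs of a state and a counter value.
The test is then correct by definition.  It involves infinite sets,
but these are obtained from rays by shifts and unions, so they are
rays themselves, and this gives the running time.  For $n$ distinct
variables, alphabet $\Sigma$, and state set $Q$, we obtain domain
consistency on the sequence and on $N$ in
$O(n \cdot |\Sigma| \cdot |Q|)$ time and $O(n \cdot |Q|)$ working
space.  The filtering conditions of~\cite{BFPV} follow by reading off
the endpoints of the rays.  We claim a simpler proof, not a faster
propagator.

Section~\ref{section:background} fixes the notation.
Section~\ref{section:propagator} contains the proof, which relies on
no outside result.  Section~\ref{section:conclusion} gives an
extension and compares the proof with earlier ones.

\section{Background}
\label{section:background}

\subsection{Deterministic Finite Counter Automata}

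A \emph{cDFA} $\DFA$ has a finite set $Q$ of states, all accepting, a
start state $q_0$, a finite alphabet $\Sigma$, and a total transition
function $\delta \colon Q \times \Sigma \to Q \times \Int$.  We write
$\Arc$ for $\delta(q,\ell) = \langle r,c \rangle$: on reading $\ell$
in state $q$, the automaton moves to state $r$ and adds $c$ to its
counter.  For a string $\sigma$, let $\Cost{\sigma}$ be the final
counter value when $\DFA$ reads $\sigma$ from $q_0$ with the counter
initially $0$.  In~\cite{BFPV} the increments are non-negative; we
allow either sign.

\subsection{Regular Counting Constraints}

Let $X = [x_1,\dots,x_n]$, with $n \geq 1$.  The variables
$x_1,\dots,x_n,N$ are distinct and have non-empty finite domains
$D_i = \Domain{x_i} \subseteq \Sigma$ and $\Domain{N} \subseteq \Int$,
which may have holes.  An assignment to $X$ is a string $\sigma$ in
the concatenation $D_1 \cdots D_n$; an empty concatenation contains
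just the empty string.  The constraints $\AtMost(N,X,\DFA)$,
$\AtLeast(N,X,\DFA)$, and $\Exact(N,X,\DFA)$ require
$\Cost{\sigma} \leq N$, $\Cost{\sigma} \geq N$, and
$\Cost{\sigma} = N$, respectively.

A value of a variable is \emph{supported} if it occurs in a solution.
To enforce \emph{domain consistency} is to remove exactly the
unsupported values.  This leaves the set of solutions unchanged, so it
is idempotent.

As usual, we charge unit time for looking up a transition, for adding
or comparing integers, for visiting or removing a value of some $x_i$,
and for reading or tightening a bound of $N$.  Working space is the
number of integers stored besides the automaton and the domains.

\section{The Propagator}
\label{section:propagator}

\subsection{Feasibility Test and Domain Consistency Filtering}

Consider $\AtMost(N,X,\DFA)$ and let $u = \max(\Domain{N})$.  A
\emph{padded run} is a run of $\DFA$ from $q_0$ in which the counter
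starts at an arbitrary non-negative integer.  For $i \in [0,n]$ and
$q \in Q$, we define two sets of integers:
\begin{itemize}
\item $F_i(q)$ contains $k$ iff some padded run on a string of
  $D_1 \cdots D_i$ ends in state $q$ with counter $k$.
\item $B_i(q)$ contains $k$ iff $\DFA$, started in state $q$ with
  counter $k$, can read some string of $D_{i+1} \cdots D_n$ and end
  with a counter of at most $u$.
\end{itemize}
For $S \subseteq \Int$, we write $S + c$ for the \emph{shift}
$\{k + c \mid k \in S\}$.

\begin{example}
  The cDFA with start state $p$ and transitions
  \[
    p \xrightarrow{\mathrm{a},\,0} s, \qquad
    p \xrightarrow{\mathrm{b},\,0} p, \qquad
    s \xrightarrow{\mathrm{a},\,0} s, \qquad
    s \xrightarrow{\mathrm{b},\,1} p
  \]
  counts the occurrences of ``ab''.  Take
  $D_1 = D_3 = \{\mathrm{a}\}$, $D_2 = \{\mathrm{a},\mathrm{b}\}$,
  $D_4 = \{\mathrm{b}\}$, and $\Domain{N} = \{0,1\}$.  We have
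  $F_1(p) = \emptyset$ and $F_1(s) = [0,\infty)$, so reading `b' next
  leads to state $p$ with a counter in $[1,\infty)$.  This misses
  $B_2(p) = (-\infty,0]$, so $x_2 \neq \mathrm{b}$.  Also,
  $F_4(p) \cup F_4(s) = [1,\infty)$, so $N \neq 0$.  \QED
\end{example}

\begin{theorem}\label{thm:supports}
  For an $\AtMost(N,X,\DFA)$ constraint:
  \begin{enumerate}
  \item A value $v \in \Domain{N}$ is supported iff
    $v \in \bigcup_{q \in Q} F_n(q)$.  In particular, there is a
    solution iff this union meets $\Domain{N}$.
  \item A value $\ell \in D_i$ is supported iff $F_{i-1}(q) + c$ meets
    $B_i(r)$ for some transition $\Arc$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  The final counter values of the padded runs on $\sigma$ are exactly
  the integers $v \geq \Cost{\sigma}$.  This is the first claim.  It
  also shows that $\sigma \in D_1 \cdots D_n$ is part of a solution
  iff some padded run on $\sigma$ ends with a counter of at most $u$.
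  Such a run with $\ell$ at position $i$ consists of a part that ends
  in some state $q$ with some counter $k$, the transition $\Arc$, and
  a part that starts in $r$ with counter $k+c$.  By definition, the
  first part exists iff $k \in F_{i-1}(q)$, and the last part exists
  iff $k + c \in B_i(r)$.  \QED
\end{proof}

\subsection{Complexity}

An \emph{upward ray} is a set $[a,\infty)$ of integers, and a
\emph{downward ray} is a set $(-\infty,b]$; the empty set counts as
both.  We store a non-empty ray as its endpoint.

\begin{theorem}\label{thm:main}
  Domain consistency can be enforced on $\AtMost(N,X,\DFA)$ and on
  $\AtLeast(N,X,\DFA)$ in $O(n \cdot |\Sigma| \cdot |Q|)$ time and
  $O(n \cdot |Q|)$ working space.
\end{theorem}

\begin{proof}
  Negating the increments and $N$ turns \emph{atleast} into
  \emph{atmost}, so consider the latter.  We have
  $F_0(q_0) = [0,\infty)$, all other $F_0(q)$ are empty, and
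  $B_n(q) = (-\infty,u]$ for every $q$.  Splitting off the last,
  respectively the first, transition of a run gives
  \begin{equation}\label{eq:rec}
    F_i(r) = \bigcup_{\Arc} \bigl(F_{i-1}(q) + c\bigr),
    \qquad
    B_{i-1}(q) = \bigcup_{\Arc} \bigl(B_i(r) - c\bigr),
  \end{equation}
  where the unions range over the transitions with $\ell \in D_i$ that
  enter $r$, respectively leave $q$.

  A shift of a ray is a ray of the same direction, and the union of
  two rays of the same direction is the larger of the two.  Hence
  every $F_i(q)$ is an upward ray and every $B_i(q)$ is a downward
  ray.  A shift or a union takes constant time, and so does an
  intersection test, since $[a,\infty)$ meets $(-\infty,b]$ iff
  $a \leq b$.

  Compute and store all $2(n+1) \cdot |Q|$ rays by~\eqref{eq:rec}, and
  then prune by Theorem~\ref{thm:supports}.  This takes a constant
  number of ray operations for each position and each of the
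  $|\Sigma| \cdot |Q|$ transitions, plus $|Q|$ unions and one bound
  update for~$N$.  \QED
\end{proof}

No endpoint exceeds $|u| + n \cdot \max |c|$ in absolute value, so the
propagator is polynomial also when the increments are written in
binary.

\subsection{The Tests in Numerical Form}

Theorems~1 and~2 of~\cite{BFPV} express the supports through minimum
counter values.  The propagator above does not need this form, but it
is easily recovered.  Let $f_i(q)$ be the least counter increase on a
string of $D_1 \cdots D_i$ that leads from $q_0$ to $q$, or $+\infty$
if there is no such string.  Let $g_i(r)$ be the least counter
increase from $r$ on a string of $D_{i+1} \cdots D_n$.

\begin{corollary}\label{cor:numerical}
  For an $\AtMost(N,X,\DFA)$ constraint, there is a solution iff
  $\min_q f_n(q) \leq u$, a value $v \in \Domain{N}$ is supported iff
  $\min_q f_n(q) \leq v$, and a value $\ell \in D_i$ is supported iff
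  \[
    \underline{m}(i,\ell) :=
    \min_{\Arc} \bigl(f_{i-1}(q) + c + g_i(r)\bigr) \leq u .
  \]
\end{corollary}

\begin{proof}
  By definition, $F_i(q) = [f_i(q),\infty)$, which is empty if
  $f_i(q) = +\infty$, and $B_i(r) = (-\infty,\, u - g_i(r)]$.
  Substitute this into Theorem~\ref{thm:supports}.  \QED
\end{proof}

The finite values of $f_i$ form the table
$\underline{\mathrm{QCF}}(i)$ of~\cite{BFPV}.  Their table
$\underline{\mathrm{QCB}}(i+1)$ is $g_i$, except that it only admits
suffixes ending in a state reachable after $n$ symbols.  In a finite
term of $\underline{m}(i,\ell)$, state $r$ is reachable after $i$
symbols, so every suffix is admitted.  Thus $\underline{m}(i,\ell)$ is
exactly their quantity.

\subsection{The Exact Regular Counting Constraint}

The proof also shows where \emph{exact} counting differs.  If runs are
not padded and must end with a counter in $\Domain{N}$, then
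Theorem~\ref{thm:supports} and the equations~\eqref{eq:rec} hold for
$\Exact$, for the same reasons.  Only the representation is lost, as
we now start from $F_0(q_0) = \{0\}$ and $B_n(q) = \Domain{N}$, which
are not rays.  Take a single state, let each symbol be an integer that
is added to the counter, and let $D_i = \{0,a_i\}$.  Then $F_n(q_0)$
is the set of subset sums of $a_1,\dots,a_n$.  This is the reduction
by which~\cite{BFPV} proves feasibility to be NP-hard.

\section{Conclusion}
\label{section:conclusion}

\subsection{Summary and Extensions}

For the cDFAs of Section~\ref{section:background}, the
domain-consistency theorem of~\cite{BFPV} comes down to the
reachability test for DFAs and the closure of rays under shift and
union.

The results carry over when $\DFA$ reads a \emph{unary signature}
$h(x_i)$ in place of $x_i$, a case also covered in~\cite{BFPV}.  The
possible signature strings are exactly those of
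$h(D_1) \cdots h(D_n)$.  So we propagate on these domains, and keep a
value of $x_i$ iff its image is kept.

Addition plays almost no role in the proof.  For example, a fatigue
counter that a day off changes from $k$ to $\max(0,k-1)$ is outside
the scope of the sum in Corollary~\ref{cor:numerical}, but it can
still be handled with rays.

\begin{proposition}
  Suppose that each transition applies a non-decreasing map
  $\varphi \colon \Int \to \Int$ to the counter, and that $\varphi(a)$
  and $\varphi^*(b) = \sup\{k \mid \varphi(k) \leq b\} \in
  \Int \cup \{\pm\infty\}$ can be evaluated in constant time for all
  integers $a$ and $b$.  Then domain consistency can be enforced on
  the \emph{atmost} constraint within the bounds of
  Theorem~\ref{thm:main}.
\end{proposition}

\begin{proof}
  In the definitions of $F_i$ and $B_i$, allow padding at every
  transition too: the counter may move from $k$ to any
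  $k' \geq \varphi(k)$.  By monotonicity, the counter of a padded run
  never drops below that of the ordinary run on the same string.
  Every larger final value is obtained by padding only the last
  transition.  So Theorem~\ref{thm:supports} and~\eqref{eq:rec} keep
  their proofs, once $S + c$ and $S - c$ are replaced by
  \[
    \{k' \mid \exists k \in S : k' \geq \varphi(k)\}
    \quad\text{and}\quad
    \{k \mid \exists k' \in S : k' \geq \varphi(k)\} .
  \]
  The first operation sends $[a,\infty)$ to $[\varphi(a),\infty)$.
  The second sends $(-\infty,b]$ to $(-\infty,\varphi^*(b)]$, and
  $\Int$ to $\Int$.  Both preserve the empty set.  Counting $\Int$ as
  a downward ray, we conclude as in Theorem~\ref{thm:main}.  \QED
\end{proof}

\subsection{Related Work}

At the level of \emph{proofs}, the simplest alternative we know uses
shortest paths in the unrolled automaton.  It was given for the soft
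regular constraint by van Hoeve, Pesant, and
Rousseau~\cite[Theorem~6]{SoftRegular}, who credit an independent
version to~\cite{Beldiceanu:automata}, and it underlies
\textsc{CostRegular}~\cite{CostRegular}.  After translating strings
into paths, it establishes that
\begin{enumerate}
\item the forward and backward recurrences compute optimal costs;
\item an optimal path through an arc consists of an optimal prefix,
  that arc, and an optimal suffix; and
\item comparing these optima with $\Domain{N}$ decides support.
\end{enumerate}
The proof in~\cite{BFPV} follows this plan without storing the graph.
Writing it with min-plus matrices turns the first two steps into
instances of the distributive law~\cite{GDL}.  Our sets record
\emph{all} possibilities, so we never have to show that keeping only a
best prefix or suffix loses nothing.  The recurrences and the support
tests are the definitions unfolded, and the one remaining fact, on
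rays, mentions neither automata nor paths.  A minimum or maximum
appears in the propagator only as the way to compute a union.

At the level of \emph{algorithms}, we claim nothing new: the endpoints
of our rays carry the same information as the tables of~\cite{BFPV}.
Our space bound is below their $\Theta(n \cdot (|Q| + |\Sigma|))$ only
because we do not store $\underline{m}$.  Comparing a lower bound from
one pass with a remaining budget from the other is also how the
weighted grammar constraint is filtered~\cite{WCFG}.

At the level of \emph{ingredients}, we borrow freely.  The
reachability test is that of Pesant~\cite{Pesant:regular}, and
Trick~\cite{Trick} uses such a test on partial sums for knapsack
constraints.  Closest in spirit is the treatment of \textsc{SeqBin} by
Katsirelos, Narodytska, and Walsh~\cite{SeqBin}.  They propagate whole
sets of costs by recurrences like~\eqref{eq:rec}, and prove, by a
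substantial case analysis, that their sets have constant-size
descriptions.  Storing an upward-closed set by its minimal elements is
standard in verification~\cite{WSTS}, and monotonicity is a classical
hypothesis for dynamic programming~\cite{Denardo,KarpHeld}.  What we
add is the padding of the counter, an ordinary slack variable placed
at the start of the run, which makes the compact description
immediate.  We have not seen the theorem of~\cite{BFPV} proved in this
way.

\subsection{Future Work}

For exact counting, the equations~\eqref{eq:rec} give a
polynomial-time propagator whenever the sets $F_i(q)$ and $B_i(q)$
have polynomial-size descriptions on which shifts, unions, and
intersection tests are efficient.  Which cDFAs admit descriptions of
constant size?  We also leave open the question in~\cite{BFPV} of
whether the factor $|Q|$ can be removed from the running time.

\end{document}
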